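\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Vref}{\mathbf{V}_{\rm ref}}
\newcommand{\Cur}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PF}{\mathbf{S}}
\newcommand{\vs}{\mathbf{v}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\sol}{\mathbf{u}}
\newcommand{\Mat}{\mathbf{M}}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A One-Determinant Proof of Exactness for OPF Relaxation with Delta Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Zamzam, Low and Sidiropoulos proved that on a three-phase radial network with delta connections, an optimal solution of the semi-definite relaxation of optimal power flow yields a global optimum of the nonconvex problem whenever its voltage matrix has rank 1. This paper derives their theorem from a single $3\times3$ determinant. The principal minor indexed by two phases and one delta branch is the negative of a squared modulus. It must therefore vanish, and this gives each delta current as a ratio of two known numbers. The same determinant proves the branch flow version of the theorem and the guarantees for post-processing and penalization.
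\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_1,V_2,V_3$}]
\item[$\mathcal V,\mathcal E$] Sets of buses and lines.
\item[$\phi,p$] Phases, in $\{a,b,c\}$.
\item[$\psi,\chi$] Delta branches, in $\{ab,bc,ca\}$.
\item[$\V_j,\Cur_{\Delta,j}$] Voltages and delta currents at bus $j$.
\item[$\s_j,\s_{\Delta,j}$] Wye and delta powers at bus $j$.
\item[$\W,\vs_j$] Variables standing for $\V\V^\Hn$ and $\V_j\V_j^\Hn$.
\item[$\X_j,\rho_j$] Variables standing for $\V_j\Cur_{\Delta,j}^\Hn$ and $\Cur_{\Delta,j}\Cur_{\Delta,j}^\Hn$.
\item[$\PF_{jk},\ell_{jk}$] Power and squared current matrices of line $j\to k$.
\item[$\bar x,(\cdot)^\Hn$] Conjugate and conjugate transpose.
\end{IEEEdescription}

\section{Introduction}
\IEEEPARstart{O}{ptimal} power flow (OPF) asks for the cheapest way to run a power network within its physical and engineering limits. The power flow equations are quadratic, so the problem is nonconvex. A standard remedy is to treat the products of voltages as entries of a positive semi-definite (PSD) matrix and to omit the requirement that this matrix have rank 1; see \cite{low} for a survey. For unbalanced radial networks with wye connections, such relaxations are developed in \cite{gan}, and conditions for their exactness are given in \cite{zcl}.

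Zhao, Dall'Anese and Low \cite{zhao} incorporated delta connections through an additional $6\times6$ PSD matrix at each bus, which couples the voltages with the delta currents. This matrix need not have rank 1 at an optimum. Zhou, Zamzam, Low and Sidiropoulos \cite{zzls} showed that a global optimum can nevertheless be recovered if the voltage matrix has rank 1. They factor the $6\times6$ matrix, identify the column space of one block of the factor, and factor that block again. Their key lemma is also a special case of the column inclusion property of PSD matrices \cite{albert}, \cite[Sec.~7.1]{horn}, but quoting that property only moves the work into its proof.

In this paper we replace this step by one cofactor expansion. The only consequence of semi-definiteness applied to the $6\times6$ matrix is that its principal minors are nonnegative. The theorems are those of \cite{zzls}, as is the idea of changing only the current block of the relaxed solution. The determinant we expand is a degenerate case of Sylvester's classical identity \cite{brualdi}, and minors have been used before to build cuts and reformulations for OPF \cite{hijazi,kocuk}. Our contribution is the observation that this one determinant can replace both matrix lemmas of \cite{zzls}.

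Section \ref{sec:model} states the bus injection model (BIM) and the branch flow model (BFM). Section \ref{sec:main} contains the proofs, of which the main theorem needs only Lemma \ref{lem:det} and the argument directly after it. Section \ref{sec:discussion} compares this proof with the known ones.

\section{System Model}\label{sec:model}
\subsection{Network Structure}
The model is that of \cite{zhao,zzls}. The network is a directed tree $(\mathcal V,\mathcal E)$ on the buses $\mathcal V=\{0,\dots,n\}$, and bus $0$ has a prescribed voltage $\Vref\in\Complex^3$. We write $j\to k$ for a line, and $j\sim k$ if its direction is immaterial. Each line has impedance and admittance matrices $z_{jk},y_{jk}\in\Complex^{3\times3}$, and each bus has a shunt admittance $y_j\in\Complex^{3\times3}$. The matrix
\[
\Gamma:=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}
\]
maps phase voltages to voltages across the delta branches. The cost is a real function $f(\s,\s_\Delta)$. Both models contain the constraints
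\begin{equation}\label{eq:common}
\s_j\in\mathcal S_j,\qquad \s_{\Delta,j}=\diag(\Gamma\X_j)\in\mathcal S_{\Delta,j},
\end{equation}
where $\mathcal S_j,\mathcal S_{\Delta,j}\subset\Complex^3$ are convex and compact. Nonnegative vectors $\mathbf w_j^{\min}$ and $\mathbf w_j^{\max}$ bound the squared voltage magnitudes. Every constraint is imposed at all buses or lines, as appropriate. For $3\times3$ blocks we write
\[
\Mat(\mathbf A,\mathbf B,\mathbf C):=
\begin{bmatrix}\mathbf A&\mathbf B\\ \mathbf B^\Hn&\mathbf C\end{bmatrix}.
\]

\subsection{Bus Injection Model}
The variables are $(\s,\s_\Delta,\W,\X,\rho)$, where $\X_j$, $\rho_j$ and the blocks $\W_{jk}$ of $\W$ are $3\times3$. The OPF problem is
\begin{subequations}\label{eq:BIM}
\begin{align}
&\text{minimize } f(\s,\s_\Delta)\text{ subject to \eqref{eq:common} and}\notag\\
&\s_j-\diag(\X_j\Gamma+\W_{jj}y_j^\Hn)\notag\\
&\qquad=\sum_{k:j\sim k}\diag\big((\W_{jj}-\W_{jk})y_{jk}^\Hn\big),\\
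&\W_{00}=\Vref\Vref^\Hn,\\
&\mathbf w_j^{\min}\le\diag(\W_{jj})\le\mathbf w_j^{\max},\\
&\W\succeq0,\quad \Mat(\W_{jj},\X_j,\rho_j)\succeq0,\label{eq:BIM-psd}\\
&\rank\W=1,\quad \rank\Mat(\W_{jj},\X_j,\rho_j)=1.\label{eq:BIM-rank}
\end{align}
\end{subequations}
We call $\Mat(\W_{jj},\X_j,\rho_j)$ the \emph{delta matrix} of bus $j$. Its rows and columns are indexed by $a,b,c,ab,bc,ca$, and superscripts denote entries.

\subsection{Branch Flow Model}
The variables are $(\s,\s_\Delta,\PF,\vs,\ell,\X,\rho)$, and the OPF problem is
\begin{subequations}\label{eq:BFM}
\begin{align}
&\text{minimize } f(\s,\s_\Delta)\text{ subject to \eqref{eq:common} and}\notag\\
&\vs_k=\vs_j-\PF_{jk}z_{jk}^\Hn-z_{jk}\PF_{jk}^\Hn+z_{jk}\ell_{jk}z_{jk}^\Hn,\\
&\s_j-\diag(\X_j\Gamma+\vs_jy_j^\Hn)\notag\\
&\quad=\sum_{k:j\to k}\diag(\PF_{jk})-\sum_{l:l\to j}\diag(\PF_{lj}-z_{lj}\ell_{lj}),\\
&\vs_0=\Vref\Vref^\Hn,\\
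&\mathbf w_j^{\min}\le\diag(\vs_j)\le\mathbf w_j^{\max},\\
&\Mat(\vs_j,\PF_{jk},\ell_{jk})\succeq0,\quad \Mat(\vs_j,\X_j,\rho_j)\succeq0,\\
&\rank\Mat(\vs_j,\PF_{jk},\ell_{jk})=1,\label{eq:BFM-line}\\
&\rank\Mat(\vs_j,\X_j,\rho_j)=1.\label{eq:BFM-delta}
\end{align}
\end{subequations}
Here the delta matrix is $\Mat(\vs_j,\X_j,\rho_j)$. In both models, $\rho_j$ occurs only in the delta matrix of bus $j$.

\section{Main Results}\label{sec:main}
The \emph{BIM relaxation} is \eqref{eq:BIM} without \eqref{eq:BIM-rank}. The \emph{BFM relaxation} is \eqref{eq:BFM} without \eqref{eq:BFM-line} and \eqref{eq:BFM-delta}. Recall that a principal minor of a PSD matrix is nonnegative, being a product of nonnegative eigenvalues. We need the value of one such minor.

\begin{lemma}\label{lem:det}
For $\alpha,\beta,\xi,\eta\in\Complex$ and real $r$,
\begin{equation}\label{eq:det}
\det\begin{bmatrix}
\alpha\bar\alpha&\alpha\bar\beta&\xi\\
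\beta\bar\alpha&\beta\bar\beta&\eta\\
\bar\xi&\bar\eta&r
\end{bmatrix}=-|\alpha\eta-\beta\xi|^2 .
\end{equation}
In particular, if this matrix is PSD, then $\alpha\eta=\beta\xi$.
\end{lemma}
\begin{IEEEproof}
Put $\delta=\alpha\eta-\beta\xi$. The cofactors of the last row are $\bar\beta\delta$, $-\bar\alpha\delta$ and $0$. The determinant is therefore $(\bar\xi\bar\beta-\bar\eta\bar\alpha)\delta=-\bar\delta\delta$.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 1]{zzls}}]\label{thm:BIM}
Let $(\s,\s_\Delta,\W,\X,\rho)$ be optimal for the BIM relaxation, with $\rank\W=1$. Then changing $\rho$ alone turns it into an optimal solution of \eqref{eq:BIM}.
\end{theorem}
\begin{IEEEproof}
Fix a bus $j$. Since $\W$ is PSD of rank 1, we can write $\W_{jj}=\V_j\V_j^\Hn$. If some phase $p$ has $\V_j^p\ne0$, define the delta currents by
\begin{equation}\label{eq:current}
\overline{\Cur_{\Delta,j}^{\psi}}:=\X_j^{p,\psi}\big/\,\V_j^p .
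\end{equation}
For $\phi\ne p$, Lemma \ref{lem:det} applied to rows and columns $p,\phi,\psi$ of the delta matrix gives $\V_j^p\X_j^{\phi,\psi}=\V_j^\phi\X_j^{p,\psi}$. Dividing by $\V_j^p$, we obtain
\begin{equation}\label{eq:X}
\X_j=\V_j\Cur_{\Delta,j}^\Hn .
\end{equation}
(If $\V_j=\mathbf 0$, the principal minor on $\phi,\psi$ is $-|\X_j^{\phi,\psi}|^2$. Then $\X_j=\mathbf 0$, and \eqref{eq:X} holds with $\Cur_{\Delta,j}$ the all-one vector.)

Now replace each $\rho_j$ by $\Cur_{\Delta,j}\Cur_{\Delta,j}^\Hn$. The delta matrix becomes
\[
\begin{bmatrix}\V_j\\ \Cur_{\Delta,j}\end{bmatrix}
\begin{bmatrix}\V_j\\ \Cur_{\Delta,j}\end{bmatrix}^\Hn,
\]
which is PSD of rank 1, and the cost and all other constraints are unaffected. The new point is feasible for \eqref{eq:BIM} and attains the optimal value of its relaxation, so it is optimal.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 2]{zzls}}]\label{thm:BFM}
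Let $(\s,\s_\Delta,\PF,\vs,\ell,\X,\rho)$ be optimal for the BFM relaxation. Suppose that \eqref{eq:BFM-line} holds on every line and that $\rank\vs_j=1$ at every bus. Then changing $\rho$ alone turns it into an optimal solution of \eqref{eq:BFM}.
\end{theorem}
\begin{IEEEproof}
Write $\vs_j=\V_j\V_j^\Hn$ and define $\Cur_{\Delta,j}$ by \eqref{eq:current}. Lemma \ref{lem:det} gives \eqref{eq:X} as before. Setting $\rho_j=\Cur_{\Delta,j}\Cur_{\Delta,j}^\Hn$ keeps the point optimal for the relaxation and supplies the one missing constraint, \eqref{eq:BFM-delta}.
\end{IEEEproof}

\begin{remark}[Physical Meaning]
Omit the bus index and assume $\V^a\V^b\neq0$. The power entering branch $ab$ at terminal $a$ is $\X^{a,ab}$, and the power leaving it at terminal $b$ is $\X^{b,ab}$. By \eqref{eq:det}, the principal minor on $a,b,ab$ equals
\[
-|\V^a\V^b|^2\,\left|\frac{\X^{a,ab}}{\V^a}-\frac{\X^{b,ab}}{\V^b}\right|^2 ,
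\]
whatever the value of $\rho$. The two ratios are the conjugates of the currents at the two terminals. Thus the minor is nonnegative exactly when the branch obeys Kirchhoff's current law.
\end{remark}

This completes the proof of the main theorem in both models. The next two subsections obtain the guarantees for the two algorithms of \cite{zzls} from the same lemma.

\subsection{Relaxation with Post-Processing}
The first algorithm solves the BIM relaxation and, if $\rank\W=1$, writes $\W_{jj}=\V_j\V_j^\Hn$. It takes the conjugate of $\s_{\Delta,j}^\psi/(\Gamma\V_j)^\psi$ as the current in branch $\psi$, which presupposes $(\Gamma\V_j)^\psi\neq0$. It then rebuilds $\X_j$ and $\rho_j$ as outer products.

\begin{theorem}[{\cite[Theorem 3]{zzls}}]
Any point returned by this algorithm is optimal for \eqref{eq:BIM}.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:common} and \eqref{eq:X}, the currents \eqref{eq:current} satisfy $\s_{\Delta,j}^\psi=(\Gamma\V_j)^\psi\,\overline{\Cur_{\Delta,j}^\psi}$. The algorithm therefore computes these same currents and returns the point constructed in Theorem \ref{thm:BIM}.
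\end{IEEEproof}

\subsection{Relaxation with Penalized Cost Function}
For $\sol=(\s,\s_\Delta,\W,\X,\rho)$, put $f(\sol):=f(\s,\s_\Delta)$ and $T(\sol):=\sum_j\tr\rho_j$. The second algorithm minimizes $f+\lambda T$ over the feasible set of the BIM relaxation. Let $\sol^{(i)}$ be a minimizer for $\lambda=\lambda_i>0$, $i=1,2,\dots$.

\begin{assumption}\label{as:pen}
The BIM relaxation has an optimal solution, $f$ is continuous, $\lambda_i\to0$, and $\mathbf w_j^{\min}\ne\mathbf 0$ at every bus.
\end{assumption}

The first condition is Assumption 1 of \cite{zzls}. The proof there also uses continuity, $\lambda_i\to0$ and nonzero bus voltages, so we have made these explicit. Theorems \ref{thm:BIM} and \ref{thm:BFM} do not depend on them.

\begin{theorem}[{\cite[Lemma 2 and Theorem 4]{zzls}}]\label{thm:pen}
Under Assumption \ref{as:pen}, the sequence $\sol^{(i)}$ is bounded, and every limit point $\sol$ with $\rank\W=1$ is optimal for \eqref{eq:BIM}.
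\end{theorem}
\begin{IEEEproof}
We begin with the usual comparison for penalty methods, also used in \cite{zzls}. For any optimum $\hat\sol$ of the relaxation,
\[
f(\sol^{(i)})+\lambda_iT(\sol^{(i)})\le f(\hat\sol)+\lambda_iT(\hat\sol).
\]
Since $f(\sol^{(i)})\ge f(\hat\sol)$ and $T(\sol^{(i)})\ge0$, it follows that
\begin{equation}\label{eq:compare}
T(\sol^{(i)})\le T(\hat\sol),\qquad f(\sol^{(i)})\le f(\hat\sol)+\lambda_iT(\hat\sol).
\end{equation}
The PSD matrices in \eqref{eq:BIM-psd} thus have bounded diagonals, and the powers lie in compact sets, so the sequence is bounded. The feasible set is closed. Hence \eqref{eq:compare} shows that $\sol$ is optimal for the relaxation and that $T(\sol)\le T(\hat\sol)$ for every optimum $\hat\sol$.

Take for $\hat\sol$ the point that Theorem \ref{thm:BIM} constructs from $\sol$. Every $\V_j$ is nonzero, so its currents are given by \eqref{eq:current}, and
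\[
\sum_{j,\psi}\big(\rho_j^{\psi,\psi}-|\Cur_{\Delta,j}^\psi|^2\big)=T(\sol)-T(\hat\sol)\le0 .
\]
Each summand is the principal minor on $p,\psi$ of a delta matrix of $\sol$, divided by $|\V_j^p|^2$. The summands are therefore nonnegative, so they all vanish. For $\chi\ne\psi$, Lemma \ref{lem:det} now applies to rows and columns $p,\psi,\chi$, with $\alpha=\V_j^p$ and $\beta=\Cur_{\Delta,j}^\psi$. It gives $\V_j^p\rho_j^{\psi,\chi}=\Cur_{\Delta,j}^\psi\X_j^{p,\chi}$. By \eqref{eq:current}, $\rho_j=\Cur_{\Delta,j}\Cur_{\Delta,j}^\Hn$. Thus $\sol=\hat\sol$, which is optimal for \eqref{eq:BIM}.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
The substance of Theorem \ref{thm:BIM} is \eqref{eq:X}, and the replacement of $\rho$ that follows it is common to all proofs. We know of three earlier ways to reach \eqref{eq:X}.

First, the proof in \cite{zzls} uses a Gram factorization of the delta matrix, the equality of the column spaces of $\Mat_1$ and $\Mat_1\Mat_1^\Hn$ for the upper block $\Mat_1$ of the factor, and a rank-1 factorization of $\Mat_1$. The current is expressed through these auxiliary factors. A second matrix lemma, with a separate proof, is then needed for Theorem \ref{thm:pen}.

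Second, the textbook proof of column inclusion \cite[Sec.~7.1]{horn} rests on the auxiliary result that a PSD matrix annihilates every vector at which its quadratic form vanishes. One deduces $\ker\W_{jj}\subseteq\ker\X_j^\Hn$, takes orthogonal complements, and solves for the current. A related argument with ranges and pseudo-inverses is used for the line matrices in \cite{gan}.

Third, one can perform a step of Cholesky elimination on the delta matrix with pivot $p$. One must then show that the remainder is PSD, that its voltage block is zero, and that a zero diagonal entry of a PSD matrix forces a zero row. This standard argument is the closest to ours. It also leads to \eqref{eq:current}, and Sylvester's identity is the determinantal form of elimination \cite{brualdi}.

Each of these routes passes through a structural result about PSD matrices and an auxiliary object, namely a factor, a subspace or a remainder. The present proof passes through neither. It evaluates a minor of the given matrix by a polynomial identity, and the sign of that minor is the required equation. The earlier arguments are already short, so the saving is mainly in the number of ingredients and only modestly in length.

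As in \cite{zzls}, the rank conditions on the voltage and line matrices are hypotheses, and we do not address when they hold. The results also assume exact arithmetic, so the numerical difficulty described in \cite[Remark 1]{zzls} remains.

\section{Conclusion}
When the voltage block of a delta matrix has rank 1, its principal minor on two phases and one branch has the form $-|\delta|^2$. Semi-definiteness forces $\delta=0$, so all phases agree on the current in that branch. This proves the recovery theorem of \cite{zzls} in both models with no additional hypothesis, and gives each delta current by one division.

\end{document}
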